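# Differentially private minimization and estimation over families of U statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider privately minimizing, or privately estimating, all the U statistics in a countable family of $\{0,1\}$-valued kernels of degree $k$. Fixing $k-1$ arguments of the kernels gives a *slice* of the family. Let $D$ bound the Littlestone dimensions of the slices and their duals. For fixed $k$ and $D$, both tasks have non-private error $O(n^{-1/2})$. We show that their rates separate under $(\epsilon,\delta)$-differential privacy, for a small constant $\epsilon$ and polynomially small $\delta$. Minimization is possible with excess risk $\tilde O(n^{-1/k})$, where $D$ affects only the logarithmic factors, and a family with $D=1$ forces $\Omega(n^{-2/k})$ when $k\ge2$. For pairwise kernels we obtain a dichotomy: consistent private minimization is either impossible, or possible at the non-private rate up to logarithms. In contrast, for fixed $k\ge 2$ and large $D$, the worst-case error of simultaneous estimation is $n^{-\Theta(1/D)}$. The bounds do not depend on the size of the domain or of the family. The algorithms are not computationally efficient.

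**Keywords:** U statistics, private empirical risk minimization, node privacy, Littlestone dimension, stable regularity, fingerprinting

## 1. Introduction

A U statistic averages a kernel over all $k$-subsets of a sample of size $n$ (Hoeffding, 1948). In ranking and graph reconstruction, every candidate rule has its own kernel, and its empirical risk is a U statistic (Biau and Bleakley, 2006; Clémençon et al., 2008). One then wants either the best rule or the entire risk function.

Chaudhuri et al. (2024) study private estimation for one scalar kernel and ask when the private error stays below the sampling error. They also mention minimization over reconstruction rules as a natural goal. Later work on confidence regions (Pandey et al., 2026) and federated protocols (Sinh and Ramon, 2026) likewise treats a given kernel.

For infinite families, the published theory we know of concerns $k=1$. There, private learning is possible exactly when the Littlestone dimension is finite (Alon et al., 2019; Bun et al., 2020), with sample size nearly linear in that dimension (Moran and Yan, 2026). Estimating all the means to accuracy $\alpha$ takes a number of samples polynomial in $1/\alpha$ and in the primal and dual dimensions (Bousquet et al., 2020; Ghazi et al., 2021).

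Treating disjoint $k$-tuples as data points does not give an adequate theory for $k\ge2$. The family of matchings has infinite VC dimension on pairs, although its U statistics converge uniformly. Without privacy, the relevant complexity is that of the slices (Livni and Mansour, 2019; Coregliano and Malliaris, 2024). We therefore ask:

1. How much accuracy does privacy cost when we minimize a U statistic over a family of kernels?
2. Is estimating all the U statistics in the family any harder?

The table gives the answers for the worst family of $\{0,1\}$-valued kernels with slice dimension $D$. Here $k\ge2$, $D$ and $\epsilon$ are fixed, $\delta=n^{-3}$, and logarithmic factors are omitted.

| Task | Non-private | Private upper bound | Private lower bound |
|---|---|---|---|
| Minimization | $n^{-1/2}$ | $n^{-1/k}$ | $n^{-1/2}+n^{-2/k}$ |
| Estimation | $n^{-1/2}$ | $n^{-1/(240kD)}$ | $n^{-16/D}$, for $D\ge16$ |

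Our minimization algorithm enumerates the kernels and selects among those that are far, on the data, from all their predecessors. It uses a metric that changes by at most one when a record changes. An entropy inequality shows that well-separated sets in this metric are small. A regularity lemma shows that a chain of short steps cannot travel far, so some kernel far from its predecessors is nearly optimal.

Thus a pairwise rule that can be chosen privately at all can be chosen at nearly the non-private rate. This fails for degree five and above, and for simultaneous estimation it already fails at degree two.

Section 2 gives the setup. Section 3 treats minimization, and Section 4 treats estimation. Section 5 gives applications, and Section 6 lists what remains open. Deferred proofs are in the Appendix.

## 2. Background and problem setup

Let $\mathcal H$ be a countable family of symmetric kernels $h:\mathcal X^k\to\{0,1\}$ on a countable set $\mathcal X$. Let $\mathcal I_{n,k}$ be the set of $k$-subsets of $[n]$. Throughout, $n\ge\max(8,k^2)$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

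A dataset consists of records $X_1,\dots,X_n\in\mathcal X$ and labels $Y_S\in\{0,1\}$ for $S\in\mathcal I_{n,k}$. The empirical risk of $h$ is
$$R_n(h)=\binom nk^{-1}\sum_{S\in\mathcal I_{n,k}}1\{h(X_S)\ne Y_S\}.$$

In the statistical model, the pairs $(X_i,\xi_i)$ are i.i.d., where $\xi_i$ is a latent variable. Each $Y_S$ is a fixed, unknown symmetric function of $(X_i,\xi_i)_{i\in S}$. Then $R_n(h)$ is a U statistic, and we write $R(h)$ for its mean. If all labels are zero, $R_n(h)$ is the usual U statistic of $h$, with mean $\theta(h)=\mathbb E\,h(X_1,\dots,X_k)$.

### 2.1. Classes of kernels

The *Littlestone dimension* of a class of Boolean functions is the largest depth of a complete binary tree, with nodes labeled by points, in which every root-to-leaf path is realized by a function in the class (Littlestone, 1988). It is at least the VC dimension. The *dual* class exchanges the roles of points and functions.

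**Definition 1 (Slice dimension)** *For $u\in\mathcal X^{k-1}$, the slice of $\mathcal H$ at $u$ is $\{x\mapsto h(u,x):h\in\mathcal H\}$. The slice dimension of $\mathcal H$ is the supremum of the Littlestone dimensions of its slices and their duals.*

A class of Littlestone dimension $j$ has dual dimension at most $2^{2^{j+2}}$ (Bhaskar, 2021). So including the duals does not affect finiteness. If the slice dimension is at most $D$, then Appendix A.1 gives
$$\mathbb E\sup_{h}|R_n(h)-R(h)|\le Ck^{3/2}\sqrt{D/n}.\tag{1}$$

### 2.2. Differential privacy

Two datasets are *adjacent* if, for some $i$, they differ only in $X_i$ and in labels $Y_S$ with $i\in S$. For graphs, this is node adjacency.

**Definition 2 (Dwork et al., 2006)** *An algorithm is $(\epsilon,\delta)$-differentially private if its output laws $Q,Q'$ on adjacent datasets satisfy $Q(O)\le e^\epsilon Q'(O)+\delta$ for every event $O$.*

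We study the minimax errors
$$\mathrm{Min}_n(\mathcal H)=\inf\sup\Big(\mathbb E R(\tilde h)-\inf_{h}R(h)\Big),\qquad \mathrm{Est}_n(\mathcal H)=\inf\sup\mathbb E\sup_h|\tilde\theta(h)-\theta(h)|.$$
The outer infimum is over $(\epsilon,\delta)$-private algorithms returning $\tilde h\in\mathcal H$ or $\tilde\theta:\mathcal H\to[0,1]$, respectively. The outer supremum is over models.

**Private selection.** We use a version of the exponential mechanism for sparse scores, in the spirit of Beimel et al. (2013) and Bun et al. (2018).

**Lemma 3** *Suppose each candidate has a score $q\ge0$ that changes by at most $1$ between adjacent datasets. Suppose that on every dataset at most $K$ scores are positive, where $K\ge1$. There is an $(\epsilon,\delta)$-private algorithm **Select** that returns either a candidate of positive score or $\bot$. If some score is at least $\frac2\epsilon\log\frac{Kn}\delta$, it returns $\bot$ with probability at most $1/n$.*

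## 3. Main results

**Theorem 4** *Let $\mathcal H$ have slice dimension at most $D$, where $D\ge1$. Algorithm 1 is $(\epsilon,\delta)$-differentially private, and on every dataset*
$$\mathbb E R_n(\tilde h)-\min_hR_n(h)\le (k\log n)^{CD}\left((n\epsilon)^{-1/k}+\frac{\log(n/\delta)}{n\epsilon}\right).\tag{2}$$
*Hence $\mathrm{Min}_n(\mathcal H)$ is at most the private error (2) plus the non-private error $Ck^{3/2}\sqrt{D/n}$.*

**Theorem 5** *The following lower bounds hold.*

*(i) For each $k\ge2$, there is a family of slice dimension $1$ such that $\mathrm{Min}_n(\mathcal H)\ge e^{-k}(n\epsilon)^{-2/k}/128$ whenever $n\epsilon\ge1$ and $\delta\le1/(16n)$.*

*(ii) If $|\mathcal H|\ge2$, then $\mathrm{Min}_n(\mathcal H)\ge ce^{-k}n^{-1/2}$, even without privacy.*

*(iii) If the slice dimension is infinite, $\epsilon\le0.1$ and $\delta\le c/(n^2\log n)$, then $\mathrm{Min}_n(\mathcal H)\ge e^{-k}/256$.*

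**Corollary 6** *Let $k=2$ and $|\mathcal H|\ge2$. Fix $\epsilon\le0.1$ and $a\ge3$, and let $\delta=n^{-a}$. If the slice dimension is finite, then $\mathrm{Min}_n(\mathcal H)$ equals $n^{-1/2}$ up to polylogarithmic factors. Otherwise, $\mathrm{Min}_n(\mathcal H)$ stays bounded away from zero.*

**Remark 7** *For fixed $k$ and $D$, these theorems determine the worst-case exponent of $n$ within a factor of two. For $k\ge5$, the private error can exceed the sampling error by a power of $n$, even when $D=1$.*

### 3.1. A metric on kernels

Call the elements of $Z=[n]^k$ *cells*. A *line* consists of the $n$ cells obtained by fixing all but one coordinate, so there are $kn^{k-1}$ lines.

A dataset defines functions $f_z:\mathcal H\to\{0,1\}$. If the coordinates of $z$ are distinct, set $f_z(h)=1\{h(X_z)\ne Y_z\}$. Otherwise, set $f_z=0$. Then
$$V(h):=n^{-k}\sum_zf_z(h)=\gamma R_n(h),\qquad\text{where }\gamma=\frac{k!}{n^k}\binom nk\in[\tfrac12,1].$$

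Put $d=4D$. On every dataset, each line $L$ has two properties.

- **(P1)** The class $\{f_z:z\in L\}$ has Littlestone dimension at most $d$.
- **(P2)** As $h$ varies, the pattern $(f_z(h))_{z\in L}$ takes at most $(n+1)^d$ values.

Property (P2) follows from the Sauer–Shelah lemma. For (P1), the class lies in the union of a dual slice, its complements, and $\{0\}$. A union of classes of dimensions $j$ and $j'$ has dimension at most $j+j'+1$: run the optimal online learner for the first class until it errs $j+1$ times, and then switch. This gives the bound $2D+2\le d$.

Let $\lambda(G)$ be the number of lines that meet $G\subseteq Z$. Define
$$\mathrm{den}(E)=\max_{\emptyset\ne G\subseteq E}\frac{|G|}{\lambda(G)},\qquad \rho(h,h')=\mathrm{den}\{z:f_z(h)\ne f_z(h')\},$$
with $\mathrm{den}(\emptyset)=0$. For $k=2$, this is the density of the densest subgraph of the bipartite disagreement graph.

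The function $\mathrm{den}$ is monotone and subadditive, so $\rho$ is a pseudometric. Taking $G=E$ gives
$$|V(h)-V(h')|\le k\rho(h,h')/n.\tag{3}$$

Changing record $i$ affects only the set $Z_i$ of cells with a coordinate equal to $i$. Sending such a cell to the line that varies this coordinate is injective. Therefore
$$|G\cap Z_i|\le\lambda(G)\quad\text{for all }G\subseteq Z.\tag{4}$$
So, between adjacent datasets, $\rho(h,h')$ changes by at most $1$ and $V(h)$ by at most $k/n$.

We need three structural results. Set
$$B=1024k^3d\log n,\qquad \eta_\alpha=\frac{\alpha^3}{54k^3\log n},\qquad\Gamma=2\eta_{1/4}^{-(d+2)}.$$

**Lemma 8 (Packing)** *Let $t>0$. If distinct members of $\mathcal P\subseteq\mathcal H$ are at distance greater than $2t$, then $\log|\mathcal P|\le B^{k+2}(n/t)^{k-1}$.*

Call a nonempty set $G\subseteq Z$ *$\alpha$-pure with type* $p:\mathcal H\to\{0,1\}$ if, for every $h$, at most $\alpha|G|$ of its cells have $f_z(h)\ne p(h)$.

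**Lemma 9 (Regularity)** *Let $G\subseteq Z$ be nonempty, $s=|G|/\lambda(G)$, and $0<\alpha\le1/4$. All but at most $\alpha|G|$ cells of $G$ can be partitioned into $\alpha$-pure sets $G_i$ with $|G_i|/\lambda(G_i)\ge\eta_\alpha^{d+2}s$.*

For a single line, this is the argument of Malliaris and Shelah (2014). Chernikov and Towsner (2024, Section 6) give a qualitative partition of the full grid for $k=2$. Our use requires explicit bounds that also hold inside sparse sets $G$.

**Lemma 10 (No long chains)** *If $\rho(h_{i-1},h_i)\le t$ for $i=1,\dots,m$, then $\rho(h_0,h_m)\le\Gamma t$, regardless of $m$.*

**Proof** Suppose $s=\rho(h_0,h_m)>0$, and let $G$ attain this density. Lemma 9 gives a $\frac14$-pure set $G_1\subseteq G$, with type $p$ and $|G_1|/\lambda(G_1)\ge 2s/\Gamma$.

The patterns of $h_0$ and $h_m$ disagree on all of $G_1$, so $p(h_0)\ne p(h_m)$. Hence $p(h_{i-1})\ne p(h_i)$ for some $i$. These two patterns disagree on at least half of $G_1$, which gives $t\ge s/\Gamma$. ∎

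### 3.2. Algorithm for minimization

Fix an enumeration of $\mathcal H$ that does not depend on the data.

> **Algorithm 1: PrivateMinimize**
>
> 1. $t\leftarrow4B^3n(n\epsilon)^{-1/k}+\frac4\epsilon\log\frac n\delta$ and $K\leftarrow\exp\big(B^{k+2}(n/t)^{k-1}\big)$.
> 2. $\iota(h)\leftarrow\min\{\rho(h,h'):h'\text{ precedes }h\}$, where $\min\emptyset=\infty$.
> 3. $q(h)\leftarrow\Big[\min\Big\{\iota(h)-2t,\ \ 3\Gamma t-\frac n{2k}\big(V(h)-\min V\big)\Big\}\Big]_+$.
> 4. Return the output of **Select**, replacing $\bot$ by the first kernel.

**Proof of Theorem 4**

**Privacy.** Both terms in the score have sensitivity at most $1$. Two kernels of positive score are at distance greater than $2t$, because one precedes the other. By Lemma 8 there are at most $K$ of them, so Lemma 3 applies.

**Utility.** Start from a minimizer $h^*$ of $V$. While the current kernel has $\iota<3t$, move to a predecessor at distance less than $3t$. The index decreases at each step, so we stop at some $h$ with $\iota(h)\ge3t$.

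Lemma 10 gives $\rho(h,h^*)\le3\Gamma t$. By (3),
$$q(h)\ge\min\{t,\tfrac32\Gamma t\}=t.$$
Our choice of $t$ gives $t^k\ge4B^{k+2}n^{k-1}/\epsilon$, so $\frac2\epsilon\log K\le t/2$. It also gives $\frac2\epsilon\log\frac n\delta\le t/2$.

With probability at least $1-1/n$, the output therefore has positive score. In that case $V(\tilde h)-\min V\le6k\Gamma t/n$. Since $\gamma\ge1/2$, the left side of (2) is at most $12k\Gamma t/n+1/n$. Substituting $\Gamma$, $B$ and $t$ proves (2). The last claim follows from (1). ∎

## 4. Private estimation for the whole family

**Theorem 11** *(i) If $\mathcal H$ has slice dimension at most $D$, where $D\ge1$, then*
$$\mathrm{Est}_n(\mathcal H)\le Ck^{3/2}\sqrt{\frac Dn}+Ck(\log n)^{1/3}\left(\frac{\log(n/\delta)}{n\epsilon}\right)^{1/(240kD)}.$$

*(ii) For every $k\ge2$ and integer $D\ge16$, there is a family of slice dimension at most $D$ such that*
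$$\mathrm{Est}_n(\mathcal H)\ge n^{-16/D}/150$$
*whenever $\delta\le1/(16n)$ and $n$ exceeds an absolute constant.*

**Remark 12** *Fix $\epsilon$ and take $\delta=n^{-3}$. For $k=2$, the family in (ii) can be minimized at rate $\tilde O(n^{-1/2})$, while its estimation exponent tends to zero as $D$ grows. No such separation occurs for $k=1$, where the estimation exponent can be taken independent of $D$ (Ghazi et al., 2021).*

### 4.1. Algorithm for estimation

We release a combination of types, each of which is supported by many records. For $p:\mathcal H\to\{0,1\}$, define its *support*
$$M(p)=\max_{G\ne\emptyset}\frac{|G|-4\max_h|\{z\in G:f_z(h)\ne p(h)\}|}{\lambda(G)}.$$

> **Algorithm 2: PrivateEstimateAll**
>
> 1. Choose $\alpha$ so that $\eta_\alpha=\big(\log(n/\delta)/(n\epsilon)\big)^{1/(20kd)}$. If $\alpha>1/8$, return $0$.
> 2. $t\leftarrow\eta_\alpha^{d+2}n/(4k)$, $\ J\leftarrow\lfloor(n/t)^k\rfloor$, and $K\leftarrow\exp\big(B^{k+1}(n/t)^{2k}\big)$.
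> 3. A candidate is a list $(a_j,p_j)_{j\le J}$ with $a_j\in\{0,n^{-k},\dots,1\}$ and $p_j:\mathcal H\to\{0,1\}$. Writing $F=\sum_ja_jp_j$, its score is
> $$\Big[\min\Big\{\tfrac14\big(\min_jM(p_j)-t\big),\ \ \tfrac nk\big(3\alpha-\|F-V\|_\infty\big)\Big\}\Big]_+.$$
> 4. Run **Select**. Return $F/\gamma$ clipped to $[0,1]$, or $0$ in case of $\bot$.

**Proof of Theorem 11(i)** We show that the expected uniform distance to $R_n$ is $O(\alpha)$. The claim then follows from (1), because $\alpha=k(54\eta_\alpha\log n)^{1/3}$. We may assume $\alpha\le1/8$.

**Privacy.** By (4), $M(p)$ has sensitivity at most $4$. So the score has sensitivity at most $1$.

If $M(p)>t$, then $p$ is the type of a $\frac14$-pure set $G$ with $|G|/\lambda(G)>t$. Apply Lemma A.1 to the sets $\{z\in G:f_z(h)=1\}$ and their complements. It gives a set $W$ of at most $2kB^k(n/t)^{k-1}$ cells such that $p$ is the pointwise majority of $(f_z)_{z\in W}$. The logarithm of the number of positive-score candidates is therefore at most
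$$J\big(2kB^k(n/t)^{k-1}+1\big)\log(n^k+1)\le\log K,$$
and Lemma 3 applies.

**Utility.** Apply Lemma 9 to $Z$, for which $s=n/k$. Each part has $|G_j|/\lambda(G_j)\ge4t$, so its type satisfies $M(p_j)\ge(1-4\alpha)4t\ge2t$.

The Loomis–Whitney inequality gives $|G_j|^{k-1}\le\lambda(G_j)^k$. Hence $|G_j|\ge t^k$, and there are at most $J$ parts. Take $a_j=|G_j|/n^k$, and pad the list with copies of $(0,p_1)$. Then $\|F-V\|_\infty\le2\alpha$, and this candidate has score at least $t/4$.

Lemma 3 needs $t/4\ge\frac2\epsilon\log(Kn/\delta)$. It suffices that
$$n\epsilon/\log(n/\delta)\ge16B^{k+1}(n/t)^{2k+1}.$$
Both $16B$ and $n/t$ are at most $\eta_\alpha^{-4d}$. So the right side is at most $\eta_\alpha^{-20kd}$, which equals the left side. With probability at least $1-1/n$, the selected candidate thus has $\|F-V\|_\infty\le3\alpha$. The expected error is at most $6\alpha+1/n=O(\alpha)$. ∎

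### 4.2. Lower bound for estimation

We place the words of a fingerprinting code on the edges of a graph, and let each record be the adjacency list of one vertex. Random thinning keeps every slice simple. The use of fingerprinting codes for privacy lower bounds is due to Bun et al. (2014).

We need the following result of Tardos (2008). For $M\ge2$ users, there is a random code $(w_{e,r})\in\{0,1\}^{M\times m}$ with $m=O(M^2\log M)$, together with a tracing map $\mathrm{Tr}$ that accuses at most one user. Call a word $y$ *feasible* for a coalition $S$ if every $y_r$ equals $w_{e,r}$ for some $e\in S$. For every $S$ and every $y$ computed from the rows of $S$ alone,
$$\mathbb P(y\text{ is feasible and }\mathrm{Tr}(y)\notin S)\le1/10.\tag{5}$$

**Proof of Theorem 11(ii)**

**The family.** First let $k=2$, and put $s=\lceil D/2\rceil\ge8$. A record is a pair $(a,E)$, where $a\in\mathbb N$ and $E\subset\mathbb N^2$ is finite and contains no product of two $s$-element sets. Write $E(b)=\{r:(b,r)\in E\}$. For $r\in\mathbb N$, define
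$$h_r\big((a,E),(b,E')\big)=1\{a\ne b,\ \ E(b)=E'(a),\ \ r\in E(b)\}.$$

View the slice at $(a,E)$ as a matrix with rows indexed by $r$. Every nonzero column is some $E(b)$. Suppose the slice or its dual had a realized tree of depth $2s$, and follow the branch labeled $1$ for $s$ steps. This gives $s$ inequivalent points on which $2^s\ge s$ distinct functions all equal $1$, which is a forbidden product. So the slice dimension is at most $2s-1\le D$.

**The distribution.** Let $q=n^{-8/s}$, so that $q\ge n^{-16/D}\ge1/n$. Suppose a private algorithm has expected uniform error at most $q/20$ under every distribution. All $o(1)$ terms below are uniform in $s$.

Let $N=100n$, and take the users to be the two-element subsets of $[N]$. Then $m\le n^5$ for large $n$. Draw independent $\mu_{e,r}\sim\mathrm{Bernoulli}(q)$. The probability that some set $\{(b,r):\mu_{ab,r}=1\}$ contains a forbidden product is at most
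$$N^{s+1}m^sq^{s^2}\le(10^4/n)^s=o(1).$$
On that event, set $y=0$. Otherwise, define valid records
$$x_a=\big(a,\{(b,r):w_{ab,r}\,\mu_{ab,r}=1\}\big),\qquad a\in[N].$$

Under the uniform distribution on these records, $\theta(h_r)=2N^{-2}\sum_ew_{e,r}\mu_{e,r}$. Let $\bar w_r$ be the mean of column $r$ of the code. By Bernstein's inequality, with probability $1-o(1)$ we have $|\theta(h_r)-q\bar w_r|\le q/10$ for all $r\le m$.

**Tracing.** Draw $a_1,\dots,a_n$ independently and uniformly from $[N]$. Run the algorithm on $x_{a_1},\dots,x_{a_n}$, and set $y_r=1\{\tilde\theta(h_r)>q/2\}$. This uses only the rows of the coalition $S$ of pairs that meet $\{a_1,\dots,a_n\}$.

By Markov's inequality, with probability at least $1/2-o(1)$ we have $|\tilde\theta(h_r)-q\bar w_r|\le q/5$ for all $r$. Each $y_r$ is then held by at least $30\%$ of the users.

The pairs $(a_1,a_2),(a_3,a_4),\dots$ are independent. So the probability that $S$ misses some bit held by at least $30\%$ of the users is at most $2m(3/4)^{\lfloor n/2\rfloor}=o(1)$. Thus $y$ is feasible with probability at least $1/2-o(1)$. By (5), $\mathbb P(\mathrm{Tr}(y)\in S)\ge1/3$ for large $n$.

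Now condition on the code, $\mathrm{Tr}$ and $\mu$. The accused pair is a private function of $(a_1,\dots,a_n)$. Comparing with a run in which $a_i$ is resampled gives $\mathbb P(a_i\in\mathrm{Tr}(y))\le2e^\epsilon/N+\delta$. Summing over $i$ gives $\mathbb P(\mathrm{Tr}(y)\in S)\le 0.06+1/16$, a contradiction.

**Higher degrees.** For $k>2$, add a dummy record $\star$. If exactly $k-2$ arguments equal $\star$, apply $h_r$ to the other two. Otherwise, return $0$. Each slice is an old slice with an extra zero column, or has at most one nonzero column. So the dimension bound persists.

Replacing each record by $\star$ with probability $1-2/k$ preserves privacy. It multiplies every $\theta(h_r)$ by
$$\binom k2(2/k)^2(1-2/k)^{k-2}\ge e^{-2}.$$
The bound for $k=2$ therefore gives error at least $e^{-2}q/20\ge q/150$. ∎

## 5. Applications

### 5.1. Reconstruction rules for random graphs

In the problem of Biau and Bleakley (2006), a rule $h(x,x')$ predicts whether two nodes are joined. Let $\mathcal F$ be a class of subsets of $\mathcal X$ whose primal and dual Littlestone dimensions are at most $D$. Let $\mathcal H$ be any countable family of rules whose neighborhoods $\{x':h(x,x')=1\}$ all lie in $\mathcal F$.

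Every slice is a subclass of $\mathcal F$. For fixed $D$ and $\epsilon$ and polynomially small $\delta$, Theorem 4 therefore selects a rule under node privacy with excess risk $\tilde O(n^{-1/2})$. One example is the family of all finite graphs of maximum degree $\Delta$, for which $D\le\Delta$. This family has infinite VC dimension on pairs.

### 5.2. Geometric graphs

Consider the rules $1\{\|x-x'\|\le r\}$ on $\mathbb Q^m$, with $r$ ranging over the positive rationals. For one fixed radius, the Laplace mechanism estimates the risk with private error $O(1/(n\epsilon))$. The slices of the whole family, however, contain arbitrarily long threshold classes. By Theorem 5(iii), in the privacy regime stated there, no algorithm can choose the radius consistently, uniformly over all models.

## 6. Discussion

For families of Boolean kernels, the worst-case exponent for private minimization is governed by the degree. At any fixed degree $k\ge2$, the exponent for private estimation is governed by the slice dimension.

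Several gaps remain. For $k=2$, our private error exceeds $n^{-1/2}$ by a logarithmic factor whose power grows with $D$. We have not shown that the private error can be made smaller in order than the sampling error. For $k\ge3$ the exact minimization exponent is open, and we do not know whether privacy changes it for $k=3$ or $k=4$. The two estimation exponents differ by a factor of order $k$. Efficient algorithms and real-valued kernels are also left open.

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. *RANDOM*, 2013.

S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 2021.

G. Biau and K. Bleakley. Statistical inference on graphs. *Statistics & Decisions*, 2006.

O. Bousquet, R. Livni, and S. Moran. Synthetic data generators: Sequential and private. *NeurIPS*, 2020.

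M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

K. Chaudhuri, P.-L. Loh, S. Pandey, and P. Sarkar. Differentially private estimation of U statistics. Manuscript, 2024. See also arXiv:2407.04945.

A. Chernikov and H. Towsner. Perfect stable regularity lemma and slice-wise stable hypergraphs. arXiv:2402.07870, 2024.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. Preprint, 2024.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

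C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 2004.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. *NeurIPS*, 2019.

M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.

S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

S. Pandey, P. Sarkar, P.-L. Loh, and D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.

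Q. Sinh and J. Ramon. Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986, 2026.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

## Appendix A.1. Auxiliary results

**Proof of Eq (1)** Bounds of this kind appear in Livni and Mansour (2019). Take $k$ disjoint groups of $\lfloor n/k\rfloor$ pairs $(X_i,\xi_i)$, with empirical laws $P_1,\dots,P_k$ and true law $P$. The statistic $R_n(h)$ is the average, over all such groupings, of the loss of $h$ integrated against $P_1\otimes\dots\otimes P_k$. By Jensen's inequality it suffices to treat one grouping.

Replace the $P_j$ by $P$ one at a time. In step $j$, move the supremum inside the integral over the other coordinates, whose measures are independent of $P_j$. With those coordinates fixed, the losses form a slice added modulo $2$ to a fixed function. This class has VC dimension at most $D$, so the step costs at most $C\sqrt{kD/n}$ in expectation. There are $k$ steps. ∎

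**Proof of Lemma 3** Give each candidate the weight $w=e^{\epsilon q/2}-1$, give $\bot$ the weight $K/\delta$, and sample proportionally. On adjacent datasets,
$$w\le e^{\epsilon/2}w'+(e^{\epsilon/2}-1)1\{q>0\},$$
and the same holds with the datasets exchanged. Summing shows that the total weights satisfy $N'\le e^{\epsilon/2}N$. For any event $O$,
$$\frac{w(O)}N\le \frac{e^{\epsilon/2}w'(O)+K}{N}\le e^\epsilon\frac{w'(O)}{N'}+\delta.$$
Finally, $\mathbb P(\bot)\le(K/\delta)e^{-\epsilon\max q/2}$. ∎

**Lemma A.1 (Sampling)** *Let $G\subseteq Z$ be nonempty and $s=|G|/\lambda(G)$. Let $\mathcal T$ be a nonempty collection of subsets of $G$, closed under complement in $G$, with at most $2(n+1)^d$ traces on each line. There are $W\subseteq G$ and $\omega>0$ such that $1\le|W|\le2B^ks^{1-k}\lambda(G)$ and*
$$\big|\omega|T\cap W|-|T|\big|\le|G|/(8k)\quad\text{for all }T\in\mathcal T.$$

**Proof** If $s\le B$, take $W=G$ and $\omega=1$. Otherwise, put $\pi=B/s$. Form $A_1,\dots,A_k\subseteq[n]$ by including each index independently with probability $\pi$. Set $W=G\cap\prod_jA_j$, $\omega=\pi^{-k}$ and $\chi_j=1_{A_j}/\pi$. Telescoping gives
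$$\omega|T\cap W|-|T|=\sum_{j=1}^k\ \sum_{L\text{ in direction }j}\Big(\prod_{l<j}\chi_l(z_l)\Big)\sum_{z\in T\cap L}\big(\chi_j(z_j)-1\big).$$
The product is constant on $L$. It is nonnegative, has mean one, and is independent of $\chi_j$.

Let $u=2d\log n\ge\log(4(n+1)^d)$. By Bernstein's maximal inequality, the expected maximum over $T$ of the absolute inner sum is at most $\sqrt{2u|G\cap L|/\pi}+u/\pi$.

Sum over the $\lambda(G)$ lines that meet $G$, using Cauchy–Schwarz and $\sum_L|G\cap L|=k|G|$. The expected uniform error is at most
$$|G|\big(\sqrt{2uk/B}+u/B\big)\le|G|/(8k).$$
Fix an outcome that achieves this bound. Applying it to a set and its complement gives $\big|\omega|W|-|G|\big|\le|G|/4$. Hence $1\le|W|\le2\pi^k|G|=2B^ks^{1-k}\lambda(G)$. ∎

## Appendix A.2. Proof of Lemma 8

The set $\mathcal P$ is finite, since its members have distinct patterns on $Z$. Let $\mathbf h$ be uniform on $\mathcal P$, and let $\mathbf h_L$ be its pattern on the line $L$. Write $H$ for entropy and $I$ for mutual information. We prove by induction on $|\mathcal P|$ that
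$$H(\mathbf h)\le\Lambda\sum_LH(\mathbf h_L),\qquad\text{where }\Lambda=96B^kt^{1-k}\log(n^k+1).\tag{A.1}$$
By (P2), the sum is at most $kn^{k-1}d\log(n+1)$, so (A.1) implies the lemma.

The case $|\mathcal P|=1$ is trivial. For $|\mathcal P|\ge2$, we construct a short message about $\mathbf h$ that is informative on many lines.

**The message.** Let $\bar f_z$ be a majority value of $f_z(\mathbf h)$, and let $E_h=\{z:f_z(h)\ne\bar f_z\}$. By subadditivity, at most one $h\in\mathcal P$ has $\mathrm{den}(E_h)\le t$. For that $h$, set $G^h=W(h)=\emptyset$.

For every other $h$, let $G^h\subseteq E_h$ attain $\mathrm{den}(E_h)>t$. Obtain $W(h)\subseteq G^h$ from Lemma A.1, applied to the sets $G^h\cap E_{h'}$ and $G^h\setminus E_{h'}$ for $h'\in\mathcal H$.

Put $\mathbf W=W(\mathbf h)$, and encode it by listing its cells followed by an end symbol. Since $\mathbb E|\mathbf W|\ge1/2$,
$$H(\mathbf W)\le3\,\mathbb E|\mathbf W|\log(n^k+1)\le\frac\Lambda{16}\,\mathbb E\lambda(G^{\mathbf h}).\tag{A.2}$$

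**Information on lines.** Fix $h$ with $G:=G^h\ne\emptyset$. Let $\mathbf h'$ have the law of $\mathbf h$ given $\mathbf W=W(h)$. Since $W(h)=W(\mathbf h')\subseteq E_{\mathbf h'}$, the set $G\setminus E_{\mathbf h'}$ misses $W(h)$. Lemma A.1 then gives
$$|G\setminus E_{\mathbf h'}|\le|G|/(8k).$$

Call a line that meets $G$ *bad* if $\mathbb E|(G\cap L)\setminus E_{\mathbf h'}|>|G\cap L|/4$, and *good* otherwise. Every cell lies on $k$ lines. So bad lines cover at most $4k\cdot|G|/(8k)=|G|/2$ cells of $G$.

Let $G'$ consist of the remaining cells. Because $G$ has maximum density in $E_h$, we have $\lambda(G')\ge\lambda(G)/2$. Every line that meets $G'$ is good.

For a good line $L$, consider the fraction of $G\cap L$ on which a pattern differs from $\bar f$. Its mean is at least $3/4$ for $\mathbf h'_L$. By the choice of $\bar f$, its mean is at most $1/2$ for $\mathbf h_L$. By Pinsker's inequality, the Kullback–Leibler divergence of the first law from the second is at least $1/8$. Summing over lines and averaging over $h$ gives
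$$\sum_LI(\mathbf h_L;\mathbf W)\ge\tfrac1{16}\,\mathbb E\lambda(G^{\mathbf h})>0.\tag{A.3}$$

**Induction.** By (A.3), $\mathbf W$ is not constant. Given $\mathbf W$, the kernel $\mathbf h$ is therefore uniform on a proper subset of $\mathcal P$. Combining (A.2), (A.3) and the induction hypothesis,
$$H(\mathbf h)=H(\mathbf W)+H(\mathbf h\mid\mathbf W)\le\Lambda\sum_L\big(I(\mathbf h_L;\mathbf W)+H(\mathbf h_L\mid\mathbf W)\big)=\Lambda\sum_LH(\mathbf h_L).$$
∎

## Appendix A.3. Proof of Lemma 9

Put $\tau=\alpha/(3k)$, $\phi=\tau/(3k\log n)$ and $\eta=\eta_\alpha=\alpha\phi\tau/2$.

**Pieces.** Every nonempty subset $A$ of a line contains an $\eta$-pure set of size at least $\eta^d|A|$. Indeed, if $A$ is not $\eta$-pure, some $h$ splits it into two parts, each larger than $\eta|A|$. On one of the parts, the functions $f_z$ have smaller Littlestone dimension. By (P1), we can pass to such a part at most $d$ times.

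On each line $L$, repeatedly remove such pure sets from $G\cap L$ while at least $\eta s$ cells remain. Call the removed sets *pieces*, treating pieces from different lines as distinct. Each piece has at least $\eta^{d+1}s$ cells.

Call a cell *active* if it lies in a piece on each of its $k$ lines. At most $\eta s\lambda(G)=\eta|G|$ cells of $G$ are inactive.

**Clusters.** For a set $\mathcal C$ of pieces, let $\mathrm{vol}(\mathcal C)$ be the sum of their sizes. Let $E(\mathcal C)$ be the set of active cells whose $k$ pieces all lie in $\mathcal C$. The total volume is at most $k|G|$.

We use the standard recursive decomposition along sparse cuts (Kannan et al., 2004), starting with all pieces in one cluster. Suppose a cluster $\mathcal C$ has a nonempty subset $\mathcal A$ with $\mathrm{vol}(\mathcal A)\le\mathrm{vol}(\mathcal C)/2$, such that at most $\phi\,\mathrm{vol}(\mathcal A)$ cells of $E(\mathcal C)$ have pieces both inside and outside $\mathcal A$. Then split $\mathcal C$ along $\mathcal A$ and discard those cells. Repeat until no split is possible.

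A piece is on the smaller side at most $\log_2(kn^k)\le3k\log n$ times. So the splits discard at most $\phi\cdot3k\log n\cdot k|G|=\alpha|G|/3$ cells.

Next, discard every final cluster with $|E(\mathcal C)|<\tau\,\mathrm{vol}(\mathcal C)$. This loses at most $\tau k|G|=\alpha|G|/3$ further cells. The remaining sets $E(\mathcal C)$ are disjoint and miss at most $\alpha|G|$ cells of $G$. These are the sets $G_i$.

**Density.** Every line that meets $E(\mathcal C)$ carries a piece of $\mathcal C$. Hence $\lambda(E(\mathcal C))\le\mathrm{vol}(\mathcal C)/(\eta^{d+1}s)$, and
$$|E(\mathcal C)|/\lambda(E(\mathcal C))\ge\tau\eta^{d+1}s\ge\eta^{d+2}s.$$

**Purity.** Fix $h$, and label each piece of $\mathcal C$ by the value of its type at $h$. Let $p(h)$ be a majority label by volume, and let $\mathcal A$ be the pieces with the other label.

At most $\eta\,\mathrm{vol}(\mathcal C)$ cells disagree with the label of one of their pieces in $\mathcal C$. Every cell of $E(\mathcal C)$ with pieces both inside and outside $\mathcal A$ is such a cell. Since $\mathcal C$ was not split, $\mathrm{vol}(\mathcal A)\le\eta\,\mathrm{vol}(\mathcal C)/\phi$.

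A cell of $E(\mathcal C)$ with $f_z(h)\ne p(h)$ either lies in a piece of $\mathcal A$ or disagrees with its pieces. The number of such cells is therefore at most $2\eta\,\mathrm{vol}(\mathcal C)/\phi\le\alpha|E(\mathcal C)|$. ∎

## Appendix A.4. Proof of Theorem 5

**Part (i).** For $m\ge1$, let $\mathcal X_m=[k]\times\mathbb Z_m$. A *block* is a set $\{(1,a_1),\dots,(k,a_k)\}$ with $\sum_ja_j=0$. There are $m^{k-1}$ blocks. Consider all kernels that vanish outside the blocks.

Let $\mathcal X$ be the disjoint union of the $\mathcal X_m$, and let $\mathcal H$ contain all these kernels, extended by zero. Any $k-1$ points can be completed to a block in at most one way. So the slice dimension is $1$.

Fix $m=\lceil(8n\epsilon)^{2/k}\rceil$. For each block $a$, draw $p_a$ independently and uniformly from $[-1,1]$. Let the $X_i$ be uniform on $\mathcal X_m$.

A record of the form $(1,a_1)$ lies in $J=m^{k-2}$ blocks. For each such block $a$, it holds an independent latent sign $\xi_{i,a}$ with mean $p_a$. A $k$-set forming block $a$ has label $(1+\xi_{i,a})/2$, where $i$ is its member of that form. All other labels are zero.

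Let $v_a\in\{\pm1\}$ encode the prediction of $\tilde h$ on block $a$. The excess risk is
$$\frac{k!}{(km)^k}\sum_a\frac{|p_a|-v_ap_a}2.\tag{A.4}$$

We follow the fingerprinting argument of Dwork et al. (2015). Condition on the $X_i$ and on the other parameters, and let $g(p_a)=\mathbb E[v_a\mid p_a]$. Differentiating the likelihood gives
$$(1-p_a^2)g'(p_a)=\mathbb E\Big[v_a\sum_i(\xi_{i,a}-p_a)\ \Big|\ p_a\Big],$$
where the sum is over records that hold a sign for $a$. Integration by parts shows that the left side has mean $2\,\mathbb E[p_av_a]$. Therefore
$$2\sum_a\mathbb E[p_av_a]=\sum_i\mathbb ET_i,\qquad T_i:=\sum_{a\text{ held by }i}v_a(\xi_{i,a}-p_a).$$

Define $T_i'$ in the same way, but with $v$ computed after resampling the signs of record $i$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt J$. Both $T_i$ and $T_i'$ are bounded by $2J$ in absolute value. Applying privacy to the positive and negative parts gives $\mathbb ET_i\le2\epsilon\sqrt J+4J\delta$. Hence
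$$m^{1-k}\sum_a\mathbb E[p_av_a]\le n\epsilon m^{-k/2}+2n\delta/m\le1/4.$$
Since $\mathbb E|p_a|=1/2$, the mean of (A.4) is at least $k!/(8k^km)$. The claim follows from $k!/k^k\ge e^{-k}$ and $m\le16(n\epsilon)^{2/k}$.

**Parts (ii) and (iii).** We embed ordinary classification for the slice at $u=(u_1,\dots,u_{k-1})$. Given i.i.d. examples $(x_i,y_i)$, assign each $i$ an independent uniform role in $[k]$ and an independent fair bit. Put $X_i=u_j$ for a role $j<k$, and $X_i=x_i$ for role $k$.

If a $k$-set has distinct roles, label it by the $y_i$ of its member with role $k$. Otherwise, label it by the parity of its bits. With $\kappa=k!/k^k$,
$$R(h)=\kappa\,\mathbb P\big(h(u,x_1)\ne y_1\big)+(1-\kappa)/2.$$
Changing one example gives an adjacent dataset. So an algorithm for $\mathcal H$ with excess risk $r$ yields, for every slice, an equally private learner with expected excess error at most $e^kr$.

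For (ii), some slice contains two functions that differ at a point. Put all the mass on that point, with label probability $\frac12\pm\frac1{8\sqrt n}$. Le Cam's two-point bound gives $e^kr\ge cn^{-1/2}$.

For (iii), we use the theorem of Alon et al. (2019). Suppose a class has a $(0.1,\,c/(n^2\log n))$-private learner that, given $n$ examples from any realizable distribution, has error at most $1/16$ with probability at least $15/16$. Then its Littlestone dimension is bounded by a function of $n$ alone.

If $e^kr<1/256$, Markov's inequality shows that every slice has such a learner. The slices and their duals would then have uniformly bounded dimension, contradicting the assumption. ∎
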